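# THE COSSO WITHOUT TRUNCATION: MINIMAX RATES IN SATURATED SMOOTHING SPLINE ANOVA

Claude

*Autonomous unpublished manuscript*

We study the COSSO of Lin and Zhang when the ANOVA expansion is not truncated, so that all $2^d$ components are in the model. The noise is Gaussian, the covariates are uniform, the components lie in tensor product Sobolev spaces with the usual norm, and the COSSO penalty of the regression function is bounded. For all $d\le e^n$, the minimax risk is $n^{-\rho(d/\log n)}$ up to powers of $\log(nd)$, and a suitably tuned COSSO attains it. The exponent $\rho$ is given explicitly by the spectral zeta function of the univariate kernel. It decreases continuously from the univariate exponent to $1/2$. When $d\asymp\log n$, and when $d$ is at least a power of $n$, we find the exact order of the risk, and the COSSO is minimax up to a constant. Every linear estimator loses a power of $n$ once $d$ is of order $\log n$ or larger. Finally, the COSSO truncates the expansion by itself. With high probability its false selections lie in a list of low-order components whose length is polynomial in $n$, whatever $d$ is.

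**1. Introduction.** Suppose that $y_i=f_0(x_i)+\varepsilon_i$, $i=1,\ldots,n$. The $x_i$ are drawn independently from a distribution $Q$ on $[0,1]^d$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the $x_i$. Smoothing spline ANOVA represents a regression function as

$$f=\sum_{u\subseteq\{1,\ldots,d\}}P^uf,\tag{1}$$

where $P^\emptyset f$ is a constant and $P^uf$ is the interaction of the variables in $u$. The COSSO [12] fits this model by penalizing the sum $J(f)$ of the norms of the nonconstant components.

In practice (1) is cut off after main effects or two-way interactions. Lin and Zhang [12] proved a rate of convergence for the additive model and tried the saturated model in one example with $d=4$. We ask what happens if the expansion is never cut off and $d$ is allowed to grow.

For fixed $d$, Lin [11] showed that interactions cost only a power of $\log n$; see [3] for recent results on individual effects. The power is proportional to the interaction order, so this theory does not reach saturated models with $d$ of order $\log n$. High-dimensional rates are known for sparse additive models [9, 15] and for sparse compound models [5]. Yuan and Zhou [19] obtained the rate $(\log d/n)^{1/2}$ for additive functions with a bounded sum of component norms, when $d\gtrsim n^{1/2}$. General bounds for combinations of $p$ kernels are of order $(\log p/n)^{1/2}$ [4], which is $(d/n)^{1/2}$ here. Bach [1] treated all subsets of variables by passing to a hierarchical penalty. Jiao and McKeague [8] used a budget on component norms, with no bound on the order, for neural networks in functional regression.

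The closest earlier work is that of Ingster and Suslina [7]. They studied Hilbert balls in tensor product spaces under white noise, and found different behavior according as $d$ is much smaller or much larger than the logarithm of the inverse noise level. The ball $\{J(f)\le B\}$ is not an ellipsoid, and its rate requires an optimization over the ways of dividing $B$ among the components.

Section 2 determines the minimax rate over this ball for uniform $Q$ and shows that the COSSO attains it. For periodic spaces the upper bounds hold for every $Q$. Section 3 gives lower bounds for linear estimators, such as the smoothing spline with fixed parameters. Section 4 describes which components the COSSO can select, and Section 5 is a discussion. All proofs are in the Appendix.

## 2. The COSSO in the saturated model.

2.1. *The function space.* Fix an integer $\ell\ge1$. Let $\bar H$ be one of the two univariate spaces used in [12]. The first consists of the functions with $\int_0^1g=0$ in the Sobolev space of order $\ell$, with

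$$\|g\|^2=\sum_{j=1}^{\ell-1}\Big(\int_0^1g^{(j)}\Big)^2+\int_0^1(g^{(\ell)})^2.\tag{2}$$

The second is its subspace of periodic functions. Let $R$ be the reproducing kernel of $\bar H$ and put $\kappa=\sup_xR(x,x)$. Let $\eta_1\ge\eta_2\ge\cdots$ be the eigenvalues of $R$ on $L_2[0,1]$, with orthonormal eigenfunctions $\phi_i$.

LEMMA 1. *We have $\sum_i\eta_i\le\kappa\le1/3$ and $\eta_i\asymp i^{-2\ell}$.*

Let $\mathcal F^u$ be the tensor product of the copies of $\bar H$ indexed by $u$, with kernel $R_u$, and let $\mathcal F^\emptyset$ be the constants. The saturated space is $\mathcal F=\bigoplus_u\mathcal F^u$, and $P^u$ is the projection onto $\mathcal F^u$. For $|u|=k$, the eigenvalues of $R_u$ are $\eta_\nu=\eta_{\nu_1}\cdots\eta_{\nu_k}$, $\nu\in\mathbb N^k$, with product eigenfunctions $\phi_{u,\nu}$.

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and $\|\cdot\|_Q$ for the norm of $L_2(Q)$. The saturated COSSO $\hat f$ is any minimizer over $\mathcal F$ of

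$$\|y-f\|_n^2+\tau^2J(f),\qquad J(f)=\sum_{u\ne\emptyset}\|P^uf\|.\tag{3}$$

A minimizer exists by Theorem 1 of [12]. Fix $B>0$. For uniform $Q$, define the minimax risk

$$\mathcal R(n,d)=\inf_{\tilde f}\sup_{J(f_0)\le B}E\|\tilde f-f_0\|_Q^2.$$

The positive constants $c$, $C$, $n_0$ and $\Lambda_0$ depend only on $\ell$, $\sigma$, $B$ and the quantities declared fixed in a statement. They never depend on $n$, $d$ or $Q$.

2.2. *The exponent.* Put $s_0=1/(2\ell)$. Define

$$\zeta(s)=\sum_i\eta_i^s\quad(s>s_0),\qquad Z(s)=\{1+\zeta(s)^{1/(1-s)}\}^{1-s}\quad(s_0<s<1),$$

and

$$\rho(t)=\max_{s_0<s<1}\frac{1-t\log Z(s)}{1+s},\qquad r=n^{-\rho(d/\log n)}.\tag{4}$$

The function $Z$ arises as follows. The ball $\{J(f)\le B\}$ is the union of the ellipsoids $\{\sum_{u\neq\emptyset}\theta_u^{-1}\|P^uf\|^2\le B^2\}$ over probability vectors $\theta$. The $s$th powers of the eigenvalues of $\sum_u\theta_uR_u$ sum to $\sum_u\theta_u^s\zeta(s)^{|u|}$. By Hölder's inequality, the largest possible value of this sum is $Z(s)^d$.

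LEMMA 2. *The maximum in (4) is attained at a unique point $s(t)$, which stays in a compact subset of $(s_0,1)$ when $t$ stays in a compact subset of $(0,\infty)$. The function $\rho$ is convex and strictly decreasing, with $\rho(0+)=2\ell/(2\ell+1)$ and*

$$\rho(t)-\frac12\sim\frac{\log\{1/\zeta(1)\}}{4\log t}\qquad(t\to\infty).$$

*In particular $n^{-2\ell/(2\ell+1)}\le r<n^{-1/2}$, and $r\asymp n^{-1/2}$ if $d\ge n^\gamma$ for a fixed $\gamma>0$.*

In the periodic case $\zeta(s)=2(2\pi)^{-2\ell s}\sum_{j\ge1}j^{-2\ell s}$, so $\rho$ is expressed through Riemann's zeta function. For periodic cubic splines, $\rho(0+)=0.8$, $\rho(1)\approx0.68$ and $\rho(10)\approx0.65$.

2.3. *Rates of convergence.* The upper bounds use the following condition.

(Q) Either $Q$ is uniform, or $\bar H$ is periodic and $Q$ is arbitrary.

Put $L=\log(nd)$ and

$$\delta=\min\{rL,\ (L/n)^{1/2}\}.\tag{5}$$

THEOREM 1. *Let $n\ge n_0$ and $1\le d\le e^n$.*

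(i) *Assume* (Q), *and take $\tau^2=\Lambda\delta$ with a fixed $\Lambda\ge\Lambda_0$. Then*

$$\sup_{J(f_0)\le B}E\big\{\|\hat f-f_0\|_n^2+\|\hat f-f_0\|_Q^2\big\}\le C\delta.\tag{6}$$

(ii) *We have $\mathcal R(n,d)\ge c\,r/(\log n)^2$.*

Thus the saturated model keeps the univariate exponent if and only if $d=o(\log n)$. On the scale $d\asymp\log n$ the exponent passes through every value between $2\ell/(2\ell+1)$ and $1/2$. Beyond that scale it remains at $1/2$ as long as $\log d=n^{o(1)}$. For periodic spaces, the uniform distribution is least favorable up to logarithmic factors.

In two regimes the logarithmic gap can be closed.

THEOREM 2. *Let $n\ge n_0$, and fix $\Lambda\ge\Lambda_0$.*

(i) *Suppose $t_1\le d/\log n\le t_2$ for fixed $0<t_1\le t_2<\infty$. Put $s=s(d/\log n)$ and*

$$\bar r=n^{-\rho(d/\log n)}\,d^{-1/(2+2s)}.$$

*Then $\mathcal R(n,d)\asymp\bar r$. Under* (Q), *the COSSO with $\tau^2=\Lambda\bar r$ satisfies (6) with $\bar r$ in place of $\delta$.*

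(ii) *Suppose $n^\gamma\le d\le e^n$ for a fixed $\gamma>0$. Then $\mathcal R(n,d)\asymp(\log d/n)^{1/2}$. For either space and every $Q$, the COSSO with $\tau^2=\Lambda(L/n)^{1/2}$ satisfies (6) with $(\log d/n)^{1/2}$ in place of $\delta$.*

The upper bound in (ii) is the easy case, obtained from a weighted union bound. It shows that, for large $d$, interactions of all orders can be added to the additive class of [19] with no change of rate. The lower bound shows that this rate is already unavoidable for any power $d=n^\gamma$.

**3. Comparison with the smoothing spline.** For fixed $d$, the COSSO and the ordinary smoothing spline have the same exponent. They separate when $d$ reaches order $\log n$.

Call $\tilde f=\sum_iy_ih_i$ linear if the functions $h_i$ depend only on the covariates. This includes the smoothing spline with any $2^d$ smoothing parameters chosen without using the responses. Let $\mathcal R_{\rm lin}(n,d)$ be the minimax risk among linear estimators, for uniform $Q$, and put

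$$\rho_{\rm lin}(t)=\max_{s>s_0}\frac{1-t\log\{1+\zeta(s)\}}{1+s}.$$

THEOREM 3. (i) *If $d/\log n\to t\in(0,\infty)$, then $\mathcal R_{\rm lin}(n,d)\ge n^{-\rho_{\rm lin}(t)-o(1)}$, and $\rho_{\rm lin}(t)<\rho(t)$.*

(ii) *If $d/\log n\to\infty$, then $\mathcal R_{\rm lin}(n,d)\ge n^{-o(1)}$. If $d\ge n^\gamma$ for a fixed $\gamma>0$ and $n\ge n_0$, then $\mathcal R_{\rm lin}(n,d)\ge c$.*

For periodic cubic splines, $\rho_{\rm lin}(1)\approx0.61$ and $\rho_{\rm lin}(10)\approx0.52$. When $d=n^\gamma$, no linear estimator is uniformly consistent, while the COSSO has risk of order $(\log n/n)^{1/2}$.

**4. Component selection.** Call $u\ne\emptyset$ falsely selected if $P^u\hat f\ne0$ and $P^uf_0=0$. Define

$$\mathcal U=\{u:\kappa^{|u|}>nr^2\},\qquad \beta=\frac{\log\zeta(1)}{\log\kappa}.$$

The list $\mathcal U$ consists of all components below a certain order, and it does not depend on the data. In the periodic case $\beta=1$. For cubic splines with norm (2), $\zeta(1)=31/360$ and $\kappa=31/120$, so $\beta<1.82$.

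THEOREM 4. *Let $Q$ be uniform, $J(f_0)\le B$, $n\ge n_0$ and $d\le e^n$. Take $\tau^2=\Lambda\delta$ with a fixed $\Lambda\ge\Lambda_0$.*

(i) *The list $\mathcal U$ has at most $n^\beta$ elements. With probability at least $1-Cn^{-6}$, every component falsely selected by any minimizer of (3) belongs to $\mathcal U$.*

(ii) *If $d\ge n^\gamma$ for a fixed $\gamma>0$, then with probability at least $1-Cn^{-6}$ no component is falsely selected. If also $\delta^{-1}\min\{\|P^uf_0\|_Q^2:u\ne\emptyset,\ P^uf_0\ne0\}\to\infty$, the selected set equals the true set with probability tending to one.*

No hierarchy among the true components is assumed. If $f_0$ has no interaction of order above $k_0$, then on the event in (i) problem (3) has the same minimizers as its restriction to $\mathcal U\cup\{u:|u|\le k_0\}$. This restriction has at most $n^\beta+(d+1)^{k_0}$ components. In (ii), a single value of $\tau$ gives both the minimax rate and consistent selection among $2^d$ candidates.

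**5. Discussion.** Norm (2) makes a unit vector of $\mathcal F^u$ exponentially small in $|u|$, while the number of components grows with the order. The function $\rho$ records the balance between these two effects. It therefore depends on the whole spectrum of $R$, including its scale, and not only on $\ell$.

Several questions remain. Our results concern the exact minimizer of (3) with deterministic $\tau$, and do not cover the one-step algorithm or the cross-validation used in [12]. Theorem 3 does not cover smoothing parameters estimated from the responses. Outside the regimes of Theorem 2 we have not determined the exact logarithmic factor. We also do not claim that (3) can be solved in polynomial time when $f_0$ has interactions of unbounded order.

## APPENDIX

**Proofs.**

PROOF OF LEMMA 1. For $g\in\bar H$, repeated use of $\int h^2\le(\int h)^2+\int(h')^2$ gives $\int(g')^2\le\|g\|^2$. Since $\int g=0$,

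$$g(x)=\int_0^xtg'(t)\,dt-\int_x^1(1-t)g'(t)\,dt.$$

Hence $g(x)^2\le\|g\|^2/3$, so $\kappa\le1/3$. Also $\sum_i\eta_i=\int R(x,x)\,dx\le\kappa$.

The periodic eigenvalues are $(2\pi j)^{-2\ell}$, $j\ge1$, each occurring twice. The nonperiodic kernel is the periodic kernel plus a nonnegative kernel of rank $\ell$ ([17], Chapter 10). Weyl's inequalities complete the proof. □

PROOF OF LEMMA 2. Write $\xi=\zeta(s)^{1/(1-s)}$. The function maximized in (4) equals

$$\frac12+\frac{(1-s)\{1-2t\log(1+\xi)\}}{2(1+s)}.$$

It tends to $-\infty$ as $s\downarrow s_0$. As $s\uparrow1$ we have $\xi\to0$, so it tends to $1/2$ from above. The maximum is therefore attained and exceeds $1/2$.

By Hölder's inequality $Z(s)=\max_{0<w<1}\{(1-w)^s+w^s\zeta(s)\}$, so $\log Z$ is strictly convex. The nonnegative function $t\log Z(s)+(1+s)\rho(t)-1$ thus has only one zero, which proves uniqueness. The function $\rho$ is a maximum of strictly decreasing affine functions of $t$, and $\rho(0+)=1/(1+s_0)$. At the maximizer, $\zeta(s)\le Z(s)\le e^{1/t}$ and $1+s\le1/\rho(t)<2$. This gives the compactness statement.

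Put $\alpha=\log\{1/\zeta(1)\}$. For $t>1$, the maximizer satisfies $e^{-\alpha/(1-s)}\le\xi\le e^{1/(2t)}-1\le1/t$. Hence $1-s\le\alpha/\log t$, and $\rho(t)-1/2\le\{1+o(1)\}\alpha/(4\log t)$. Conversely, the choice $1-s=(1-\epsilon)\alpha/\log t$ gives $t\xi\to0$ for any $\epsilon\in(0,1)$, and this yields the matching lower bound. □

**Preliminary calculations.** Until the proof of Theorem 3, let $s=s(d/\log n)$, and write

$$\zeta=\zeta(s),\qquad Z=Z(s),\qquad\xi=\zeta^{1/(1-s)},\qquad w=\frac{\xi}{1+\xi},\qquad a=s-s_0.$$

By definition,

$$Z^d=(1+\xi)^{d(1-s)}=nr^{1+s}.\tag{A.1}$$

We count eigenvalues by exponential tilting, as in [2]. For the use of large deviations and power sums with tensor product spectra, see [7, 18].

Let $Y$ take the value $-\log\eta_i$ with probability $\eta_i^s/\zeta$. Put $m=EY$, and let $S_k$ be a sum of $k$ independent copies of $Y$. Write $H(w)=-w\log w-(1-w)\log(1-w)$.

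Differentiation gives $(\log Z)'=-H(w)-wm$, and the first-order condition in (4) is $\log r=d(\log Z)'$. Also $\log Z=(1-s)H(w)+w\log\zeta$. Combining these facts with (A.1), we obtain

$$\log(1/r)=dH(w)+dwm,\qquad\log(nr)=dH(w)+dw\log\zeta+sdwm.\tag{A.2}$$

By Lemma 1 there is a constant $b$ such that, for all $z\ge0$, the number of $i$ with $z\le-\log\eta_i<z+b$ is of exact order $e^{s_0z}$. Summing over such intervals gives, uniformly in $s\in(s_0,1)$,

$$\zeta\asymp a^{-1},\qquad\mathrm{pr}(z\le Y<z+b)\asymp ae^{-az}.\tag{A.3}$$

In particular $EY^3\le Ca^{-3}$, and both $\{Y<b/a\}$ and $\{Y\ge2b/a\}$ have probability at least $c$. It follows that

$$m\asymp a^{-1},\qquad\mathrm{var}(Y)\asymp a^{-2},\qquad E|Y-m|^3\le Ca^{-3}.\tag{A.4}$$

The Berry–Esseen theorem therefore applies to $S_k$ with error at most $Ck^{-1/2}$, uniformly in $s$.

**Upper bounds.** For $v\in\mathbb R^n$ put

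$$|v|_u=\sup\{\langle v,g\rangle_n:g\in\mathcal F^u,\ \|g\|\le1\}=(v^{\rm T}K_uv/n)^{1/2},$$

where $K_u$ is the matrix with entries $R_u(x_i,x_j)/n$. Throughout, $k=|u|$ and $L_k=6(k+1)L$. We have

$$\sum_ue^{-L_k}\le2n^{-6},\qquad\operatorname{tr}K_u\le\kappa^k,\qquad\kappa^kL_k\le6L.$$

We also have

$$L_k\min(nr^2,\kappa^k)\le CL^2nr^2.\tag{A.5}$$

This is immediate if $k\le2\log n$. For larger $k$, use $(k+1)\kappa^k\le C/n\le Cnr^2$.

The next lemma splits the noise into a part with small empirical norm and a part with small dual norm.

LEMMA A.1. *Let $n\ge n_0$ and $d\le e^n$, and suppose that one of the following holds:*

(a) *$h=(L/n)^{1/2}$ and $Q$ is arbitrary;*

(b) *$h=rL$, $d\le n$ and* (Q) *holds;*

(c) *$h=\bar r$, $t_1\le d/\log n\le t_2$ and* (Q) *holds.*

*Then there is a matrix $A$, depending only on the covariates, such that with probability at least $1-Cn^{-6}$,*

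$$\|A\varepsilon\|_n^2\le Ch,\qquad\max_u|(I-A)\varepsilon|_u\le Ch.\tag{A.6}$$

PROOF. For a nonnegative definite matrix $V$, Gaussian concentration gives

$$(\varepsilon^{\rm T}V\varepsilon)^{1/2}\le\sigma\{(\operatorname{tr}V)^{1/2}+(2z\|V\|)^{1/2}\}\tag{A.7}$$

with probability at least $1-e^{-z}$. Taking $V=K_u$ and $z=L_k$, we find that with probability at least $1-2n^{-6}$,

$$|\varepsilon|_u\le C(\kappa^kL_k/n)^{1/2}\quad\text{for all }u.\tag{A.8}$$

This proves (a), with $A=0$.

For (b) and (c), we will choose positive numbers $\mu_k$ and put

$$K=\sum_uK_u/\mu_{|u|},\qquad A=K(I+K)^{-1},\qquad V_u=(I+K)^{-1}K_u(I+K)^{-1}.$$

Then $|(I-A)\varepsilon|_u^2=\varepsilon^{\rm T}V_u\varepsilon/n$. Let $\hat D_u=\operatorname{tr}K_u(K_u+\mu_kI)^{-1}$. Since $K\succeq K_u/\mu_k$,

$$\operatorname{tr}A\le\sum_u\hat D_u,\qquad\operatorname{tr}V_u\le\min(\mu_k\hat D_u,\operatorname{tr}K_u),\qquad\|V_u\|\le\min(\mu_k,\operatorname{tr}V_u).\tag{A.9}$$

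In both cases $nh\ge\log n$. By (A.7), applied conditionally on the covariates, it is therefore enough to show that, outside an event of probability $Cn^{-6}$,

$$\sum_u\hat D_u\le Cnh,\qquad\operatorname{tr}V_u+L_k\|V_u\|\le Cnh^2\quad\text{for all }u.\tag{A.10}$$

We first compare $\hat D_u$ with $D_k=\sum_\nu\eta_\nu/(\eta_\nu+\mu_k)$. The nonzero eigenvalues of $K_u$ are those of the operator $n^{-1}\sum_iR_u(x_i,\cdot)\otimes R_u(x_i,\cdot)$ on $\mathcal F^u$. Its diagonal entries in the orthonormal basis $\eta_\nu^{1/2}\phi_{u,\nu}$ are $\eta_\nu\|\phi_{u,\nu}\|_n^2$. The function $\psi(z)=z/(z+\mu_k)$ is concave, and $\psi(z)\le\psi(\eta)+z/(\eta+\mu_k)$ for all $z,\eta\ge0$. Jensen's inequality gives

$$\hat D_u\le\sum_\nu\psi(\eta_\nu\|\phi_{u,\nu}\|_n^2)\le D_k+\frac1n\sum_iW(x_i),\qquad W=\sum_\nu\frac{\eta_\nu\phi_{u,\nu}^2}{\eta_\nu+\mu_k}\le\frac{\kappa^k}{\mu_k}.$$

Under (Q) we have $EW(x_i)=D_k$ and $ER_u(x_i,x_i)=\zeta(1)^k$. For uniform $Q$ this follows from orthonormality. In the periodic case both functions are constant, because sines and cosines occur in pairs with equal eigenvalues.

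For independent $W_i\in[0,1]$, Chernoff's bound gives $\mathrm{pr}(\sum W_i>2\sum EW_i+z)\le e^{-z}$. Hence, with probability at least $1-4n^{-6}$, for all $u$,

$$\hat D_u\le3D_k+\frac{6L}{n\mu_k},\qquad\operatorname{tr}K_u\le2\zeta(1)^k+\frac{6L}n.\tag{A.11}$$

We work on this event.

*Case* (b). Define $\mu_k$ and $\bar D_k$ by

$$\bar D_k=\zeta^k\mu_k^{-s},\qquad\mu_k\bar D_k=nr^2.$$

Since $\eta/(\eta+\mu)\le(\eta/\mu)^s$, we have $D_k\le\bar D_k$. Since $6L\le n^2r^2$ for $n\ge n_0$, (A.11) gives $\hat D_u\le4\bar D_k$. By (A.1),

$$\sum_u\bar D_{|u|}=(nr^2)^{-s/(1-s)}(1+\xi)^d=nr.$$

Moreover $\|V_u\|\le\operatorname{tr}V_u\le\min(4nr^2,\kappa^k)$. Now (A.5) gives (A.10).

*Case* (c). Here $s$ stays in a compact subset of $(s_0,1)$, and $w$ stays in a compact subset of $(0,1)$. Define $\mu_k$ and $\bar D_k$ by

$$\bar D_k=(k+1)^{-1/2}\zeta^k\mu_k^{-s},\qquad\mu_k\bar D_k=n\bar r^2.$$

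We have $D_k=\zeta^k\mu_k^{-s}E\chi(S_k+\log\mu_k)$, where $\chi(z)=e^{sz}/(1+e^z)\le e^{-c|z|}$. By the Berry–Esseen theorem, $S_k$ falls in any unit interval with probability at most $C(k+1)^{-1/2}$. Thus $D_k\le C\bar D_k$. As in case (b), it follows that $\hat D_u\le C\bar D_k$ and $\operatorname{tr}V_u\le Cn\bar r^2$.

Let $T$ be binomial with parameters $d$ and $w$. The event $T<dw/2$ has exponentially small probability, and $Z^d=n\bar r^{1+s}d^{1/2}$. Therefore

$$\sum_u\bar D_{|u|}=(n\bar r^2)^{-s/(1-s)}(1+\xi)^d\,E(T+1)^{-1/(2-2s)}\le Cn\bar r.$$

It remains to bound $L_k\|V_u\|$. If $\bar D_k\ge L_k$, then $L_k\|V_u\|\le L_k\mu_k\le n\bar r^2$.

Otherwise $\bar D_k<L_k\le C(\log n)^2$, and so

$$\zeta^k=(k+1)^{1/2}\bar D_k^{1-s}(n\bar r^2)^s\le C(\log n)^3(n\bar r^2)^s.$$

Since $n\bar r^2\le n^{1-2\rho(t_2)}$ and $\zeta\ge\zeta(1)$, this forces $k\ge c\log n$. By strict subadditivity of $z\mapsto z^s$, the ratio $q=\zeta(1)^s/\zeta(s)$ is bounded away from one on our range of $s$. Hence

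$$\zeta(1)^k=q^{k/s}(\zeta^k)^{1/s}\le Cn^{-c}(\log n)^C\,n\bar r^2.$$

Also $n^2\bar r^2\ge n^c$. By (A.11), $L_k\|V_u\|\le L_k\operatorname{tr}K_u\le Cn\bar r^2$. This proves (A.10). □

PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2. If $d>n\ge n_0$, Lemma 2 shows that the minimum in (5) is $(L/n)^{1/2}$. So in every case $\tau^2=\Lambda h$, with $h$ as in Lemma A.1, and $n^{-1}\le h\le C$.

Put $\tilde J(g)=J(g)+|P^\emptyset g|$. Since $\kappa\le1$, we have $\|g-P^\emptyset g\|_\infty\le J(g)$, and therefore

$$\|g\|_\infty\le\tilde J(g)\le\|g\|_n+2J(g).$$

Let $\Delta=\hat f-f_0$. Comparing the values of (3) at $\hat f$ and $f_0$ gives

$$\|\Delta\|_n^2+\tau^2J(\hat f)\le2\langle\varepsilon,\Delta\rangle_n+\tau^2B.$$

On the event (A.6),

$$\langle\varepsilon,\Delta\rangle_n\le Ch^{1/2}\|\Delta\|_n+Ch\tilde J(\Delta)\le Ch^{1/2}\|\Delta\|_n+Ch\{J(\hat f)+B\}.$$

If $\Lambda_0$ is large enough, it follows that

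$$\|\Delta\|_n^2\le C\Lambda h,\qquad J(\hat f)\le C,\qquad\tilde J(\Delta)\le C\Lambda^{1/2},\tag{A.12}$$

where these constants do not depend on $\Lambda$.

On the whole sample space, $\|y-\hat f\|_n^2+\tau^2J(\hat f)\le\|\varepsilon\|_n^2+\tau^2B$. This implies $\|\Delta\|_\infty\le Cn(1+\|\varepsilon\|_n^2)$. By the Cauchy–Schwarz inequality, the complement of (A.6) contributes at most $C/n$ to either risk. This proves the bound in the empirical norm.

For the norm of $L_2(Q)$, put

$$\Omega=\sup_{\tilde J(g)\le1}\{\|g\|_Q^2-2\|g\|_n^2\}.$$

Then $\|\Delta\|_Q^2\le2\|\Delta\|_n^2+\Omega\tilde J(\Delta)^2$, so it suffices to show $E\Omega\le Ch$. We use symmetrization with an offset, as in [10]. Write

$$\|g\|_Q^2-2\|g\|_n^2=\tfrac32(\|g\|_Q^2-\|g\|_n^2)-\tfrac12(\|g\|_Q^2+\|g\|_n^2),$$

and introduce an independent sample and random signs $\omega_i$. With suprema over $\tilde J(g)\le1$, this gives

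$$\begin{aligned}E\Omega&\le E\sup\{3\langle\omega,g^2\rangle_n-\|g\|_n^2\}\\&\le E\sup\{6\langle\omega,g\rangle_n-\|g\|_n^2\}\le E\sup\{C\langle\varepsilon,g\rangle_n-\|g\|_n^2\}.\end{aligned}$$

The second inequality is the contraction principle, which remains valid with an additive term not involving the signs [14]. It applies because $|g|\le1$. The third is Jensen's inequality with $\varepsilon_i=\omega_i|\varepsilon_i|$.

The last supremum is at most $Ch$ on (A.6), and is always at most $C\|\varepsilon\|_n^2$. Hence $E\Omega\le Ch$. □

**Lower bounds.** From now on $Q$ is uniform, so all the $\phi_{u,\nu}$ are orthonormal in $L_2(Q)$.

LEMMA A.2. *Let $\psi_1,\ldots,\psi_N\in\mathcal F$ be orthonormal in $L_2(Q)$. If $J(\sum_j\omega_j\psi_j)\le(N/\lambda)^{1/2}$ for all signs $\omega_j$, then $\mathcal R(n,d)\ge c\min(N/n,\lambda)$.*

PROOF. Put $\alpha^2=\min(\sigma^2/n,B^2\lambda/N)$. The functions $\alpha\sum_j\omega_j\psi_j$ satisfy $J\le B$. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of $2n\alpha^2/\sigma^2\le2$. Assouad's lemma ([16], Theorem 2.12) gives the lower bound $cN\alpha^2$. □

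LEMMA A.3. *If $k\ge1$ and $(k-1)m\le z\le km$, then*

$$\#\{\nu\in\mathbb N^k:\eta_\nu\ge e^{-z-b}\}\ge c\,a\,k^{-1/2}\zeta^ke^{sz}.$$

PROOF. We first show that, for some constant $C_1$,

$$\mathrm{pr}\{(k-1)m-C_1/a\le S_{k-1}\le(k-1)m\}\ge ck^{-1/2}.\tag{A.13}$$

Choose $C_1$ large, and then $k_1$ large. For $k\ge k_1$, (A.13) follows from (A.4) and the Berry–Esseen theorem.

For $k<k_1$, note that $Y>0$ and

$$m\,\mathrm{pr}(Y\le m)\ge\tfrac12E|Y-m|\ge\frac{\mathrm{var}(Y)^2}{2E|Y-m|^3}\ge\frac ca.$$

Thus $0\le S_{k-1}\le(k-1)m$ with probability at least $c$. After enlarging $C_1$, we have (A.13) for all $k$.

On the event in (A.13), $0\le z-S_{k-1}\le C/a$. Applying (A.3) to the last summand gives $\mathrm{pr}(z\le S_k<z+b)\ge cak^{-1/2}$. Each index $\nu$ contributing to this event has probability $\eta_\nu^s\zeta^{-k}\le e^{-sz}\zeta^{-k}$, and the lemma follows. □

PROOF OF THEOREM 1(ii). Put $k=\lceil dw\rceil$ and $z=dwm$. We claim that

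$$\binom dk\ge ck^{-3/2}e^{dH(w)}.\tag{A.14}$$

Stirling's formula gives $\binom dk\ge ck^{-1/2}e^{dH(k/d)}$. If $k/d\le1/2$, then $H(k/d)\ge H(w)$. Otherwise $d<2k$, and the symmetry and subadditivity of $H$ give

$$dH(w)\le dH(k/d)+dH(k/d-w)\le dH(k/d)+\log(ed).$$

This proves (A.14).

Choose $M=\min\{\binom dk,\lfloor e^{dH(w)}\rfloor\}$ subsets of size $k$. In each of them take the $N_1$ eigenfunctions counted in Lemma A.3. Any signed sum of these $N=MN_1$ functions has $J\le M(N_1e^{z+b})^{1/2}$. So Lemma A.2 applies with $\lambda=e^{-z-b}/M$.

By (A.2), $\lambda\ge e^{-b}r$. By (A.2), (A.14) and the inequality $\zeta^{k-dw}\ge\zeta(1)$, we have $N\ge cak^{-2}nr$.

It remains to show that $ak^{-2}\ge c(\log n)^{-2}$. If $dw<1/2$, then $k=1$ and $\zeta<1$, so $a\ge c$ by (A.3). If $dw\ge1/2$, then (A.2) and (A.4) give

$$k\le2dw\le\frac{2\log(1/r)}m\le Ca\log n.$$

Since $a<1$, the required bound follows in both cases. □

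PROOF OF THE LOWER BOUNDS IN THEOREM 2. (i) Put $\theta_u=w^{|u|}(1-w)^{d-|u|}$. Give each pair $(u,\nu)$, including the constant function, the probability $(\theta_u\eta_\nu)^s/Z^d$. These probabilities sum to one because $(1-w)^s+w^s\zeta=Z$.

Under this law, $X=-\log(\theta_u\eta_\nu)$ is a sum of $d$ independent terms. Each term equals $-\log(1-w)$ with probability $1-w$, and is otherwise distributed as $Y-\log w$. The variances of the terms are bounded away from zero and their third moments are bounded. By (A.2), $EX=\log(1/r)$.

Put $z=\log(1/\bar r)=EX+O(\log d)$. For a large enough constant $C_1$, the Berry–Esseen theorem gives $\mathrm{pr}(z-C_1\le X\le z)\ge d^{-1/2}$. The number $N$ of pairs in this event therefore satisfies

$$N\ge cd^{-1/2}Z^d\bar r^{-s}=cn\bar r.$$

Each such pair has $\theta_u\eta_\nu\ge\bar r$. For any signed sum $g$ of the corresponding eigenfunctions, the Cauchy–Schwarz inequality gives $J(g)^2\le\sum_u\theta_u^{-1}\|P^ug\|^2\le N/\bar r$. Lemma A.2 completes the proof.

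(ii) This is the usual argument for an $\ell_1$ ball; compare [19]. Fix $k=\lceil2/\gamma\rceil$, and consider the $p=\binom dk$ functions $\prod_{j\in u}\phi_1(x^{(j)})$ with $|u|=k$. They are orthonormal in $L_2(Q)$, and each has norm $\eta_1^{-k/2}$ in $\mathcal F$.

Put $q=\lceil(n/\log d)^{1/2}\rceil$ and $\alpha=c_0(\log d/n)^{1/2}$. Then $q\alpha\le2c_0$ and $\log(p/q)\ge c\log d$. By Lemma 4.10 of [13], there are at least $\exp(cq\log d)$ binary vectors of length $p$, each with $q$ ones, at mutual Hamming distance at least $q/2$.

Use $\alpha$ times these vectors as coefficients. For small $c_0$ the resulting functions satisfy $J\le B$. Their divergences from the model $f_0=0$ equal $c_0^2q\log d/(2\sigma^2)$. Fano's method ([16], Theorem 2.5) now gives $\mathcal R(n,d)\ge cq\alpha^2\ge c(\log d/n)^{1/2}$. □

PROOF OF THEOREM 3. We use the fact, underlying the quadratic hull argument of [6], that the average risk of a linear estimator depends only on the first two moments of the prior.

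Let $N(\lambda)$ be the number of pairs $(u,\nu)$ with $\eta_\nu\ge\lambda$. Choose one of the corresponding eigenfunctions uniformly at random, and multiply it by $B\lambda^{1/2}$ and a random sign. This prior is supported on $\{J\le B\}$. Its coefficient vector has mean zero and covariance $vI$, where $v=B^2\lambda/N(\lambda)$.

A linear estimator has the same average risk under the $N(0,vI)$ prior. Let $\Phi$ be the design matrix of these eigenfunctions, so that $E\Phi^{\rm T}\Phi=nI$. The Gaussian Bayes risk and Jensen's inequality give

$$\mathcal R_{\rm lin}\ge E\operatorname{tr}(v^{-1}I+\sigma^{-2}\Phi^{\rm T}\Phi)^{-1}\ge\frac{N(\lambda)}{v^{-1}+n\sigma^{-2}}\ge c\min\{\lambda,N(\lambda)/n\}.\tag{A.15}$$

(i) The function defining $\rho_{\rm lin}(t)$ tends to $-\infty$ at $s_0$ and to zero from above at infinity. It therefore has an interior maximizer, which we now call $s$.

Put $\eta_0=1$, and give $i\ge0$ the probability $\eta_i^s/\{1+\zeta(s)\}$. By the first-order condition, the mean of $-\log\eta_i$ is $\bar m=\rho_{\rm lin}(t)/t$. For $\epsilon>0$ and large $d$, the law of large numbers gives

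$$N(e^{-d(\bar m+\epsilon)})\ge\tfrac12\{1+\zeta(s)\}^de^{sd(\bar m-\epsilon)}=n^{1-\rho_{\rm lin}(t)-st\epsilon+o(1)}.$$

Apply (A.15) and let $\epsilon\to0$.

If $s<1$, then $1+\zeta(s)>Z(s)$, so $\rho_{\rm lin}(t)<\rho(t)$. If $s\ge1$, then $\rho_{\rm lin}(t)<1/2<\rho(t)$.

(ii) For any $s_1>s_0$ and all large $t$, the numerator in the definition of $\rho_{\rm lin}(t)$ is negative on $(s_0,s_1]$. Hence $\rho_{\rm lin}(t)\to0$ as $t\to\infty$. Since $N(\lambda)$ is nondecreasing in $d$, the first claim follows from the proof of (i).

For the second claim, take $k=\lceil2/\gamma\rceil$ and $\lambda=\eta_1^k$. Then $N(\lambda)\ge\binom dk\ge n$, and (A.15) applies. □

PROOF OF THEOREM 4. Return to $s=s(d/\log n)$. We first count $\mathcal U$. Put $G=(1+\xi)^d\ge1$. By (A.1), $(nr^2)^{1+s}=(G^2/n)^{1-s}$. So every $u\in\mathcal U$ satisfies

$$|u|<k_n=\frac{(1-s)\log(n/G^2)}{(1+s)\log(1/\kappa)}.$$

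Let $z=\zeta(1)^{1/(1-s)}\le\min(1,\xi)$. Since $\beta\ge1$ and $s<1$,

$$\#\mathcal U\le z^{-k_n}(1+z)^d\le(n/G^2)^{\beta/(1+s)}G\le n^\beta.$$

Next let $u\ne v$. The vectors $R_u(x_i,\cdot)\otimes R_v(x_i,\cdot)$ in $\mathcal F^u\otimes\mathcal F^v$ have norm at most $\kappa^{(|u|+|v|)/2}$. They have mean zero, because some coordinate belongs to exactly one of $u$ and $v$. By the bounded differences inequality, their average has norm at most

$$\kappa^{(|u|+|v|)/2}n^{-1/2}\{1+(2L_{|u|}+2L_{|v|})^{1/2}\},$$

except with probability $\exp(-L_{|u|}-L_{|v|})$. Since $\kappa^{|v|}L_{|v|}\le6L$, a union bound shows that with probability at least $1-Cn^{-6}$,

$$|\langle g,g'\rangle_n|\le C(\kappa^{|u|}L_{|u|}/n)^{1/2}\|g\|\,\|g'\|\tag{A.16}$$

for all $u\ne v$, $g\in\mathcal F^u$ and $g'\in\mathcal F^v$.

Work on the intersection of the events (A.6), (A.8) and (A.16). Suppose $u$ is falsely selected, and put $g=P^u\hat f$ and $k=|u|$. Rescaling $g$ cannot decrease (3), so

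$$\frac{\tau^2}2\|g\|=\langle y-\hat f,g\rangle_n=\langle\varepsilon,g\rangle_n-\|g\|_n^2-\sum_{v\ne u}\langle P^v\Delta,g\rangle_n.$$

By (A.8), (A.12) and (A.16), this implies

$$\Lambda\delta\le C\Lambda^{1/2}(\kappa^kL_k/n)^{1/2},\tag{A.17}$$

with $C$ independent of $\Lambda$.

If $\delta=(L/n)^{1/2}$, the right side is at most $C\Lambda^{1/2}\delta$ for every $u$. If $\delta=rL$ and $u\notin\mathcal U$, the same bound holds by (A.5). In either case (A.17) is impossible once $\Lambda_0$ is large enough. This proves (i).

If $d\ge n^\gamma$, Lemma 2 gives $\delta=(L/n)^{1/2}$ for $n\ge n_0$, so there are no false selections. Finally, if $P^u\hat f=0$, orthogonality gives $\|P^uf_0\|_Q^2\le\|\hat f-f_0\|_Q^2$. The last assertion of (ii) follows from (6) and Markov's inequality. □

## REFERENCES

[1] BACH, F. (2009). High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844.

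[2] BAHADUR, R. R. and RANGA RAO, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31** 1015–1027.

[3] CHO, Y. and LIU, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

[4] CORTES, C., MOHRI, M. and ROSTAMIZADEH, A. (2010). Generalization bounds for learning kernels. In *Proc. 27th International Conference on Machine Learning*.

[5] DALALYAN, A., INGSTER, Y. and TSYBAKOV, A. B. (2014). Statistical inference in compound functional models. *Probab. Theory Related Fields* **158** 513–532.

[6] DONOHO, D. L., LIU, R. C. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[7] INGSTER, YU. I. and SUSLINA, I. A. (2007). On estimation and detection of a function from tensor product spaces. *Zap. Nauchn. Sem. POMI* **351** 180–218.

[8] JIAO, S. and MCKEAGUE, I. W. (2026). Neural network-based nonparametric functional regression under anchored tensor representation. arXiv:2612.04210.

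[9] KOLTCHINSKII, V. and YUAN, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* **38** 3660–3695.

[10] LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *Proc. 28th Conference on Learning Theory*.

[11] LIN, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* **28** 734–755.

[12] LIN, Y. and ZHANG, H. H. (2006). Component selection and smoothing in multivariate nonparametric regression. *Ann. Statist.* **34** 2272–2297.

[13] MASSART, P. (2007). *Concentration Inequalities and Model Selection*. Springer, Berlin.

[14] MEIR, R. and ZHANG, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4** 839–860.

[15] RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *J. Mach. Learn. Res.* **13** 389–427.

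[16] TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[17] WAHBA, G. (1990). *Spline Models for Observational Data*. SIAM, Philadelphia.

[18] WOŹNIAKOWSKI, H. (1994). Tractability and strong tractability of multivariate tensor product problems. *J. Computing and Information* **4** 1–19.

[19] YUAN, M. and ZHOU, D.-X. (2016). Minimax optimal rates of estimation in high dimensional additive models. *Ann. Statist.* **44** 2564–2593.
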